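\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,booktabs}
\usepackage{amsfonts,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem*{maincontribution}{Main Contribution}
\newtheorem{auxcontribution}{Auxiliary Contribution}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}

\title{Softmax-based Classification as $k$-means Assignment:\\
A Proof by Pythagoras, a Counterexample, and Uniqueness of the Centroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hess, Duivesteijn, and Mocanu state that a softmax network with $c$ classes and $d\geq c-1$ features predicts the class of the nearest of $c$ centroids of equal norm. Their proof rests on a linear system that need not have a solution. We show that the statement is false if it is read as covering all weights and all inputs at once: a ReLU network with four classes admits no such centroids. We then give a short proof that it holds for all weights on every finite dataset, which is what the $k$-means formulation requires, and for almost all weights on all inputs. When $d\geq c$, the dataset version needs only a unit normal vector, the theorem of Pythagoras, and a limit. For the version with all inputs we keep the original centroids, and prove that in general no others work.
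\end{abstract}

\section{Introduction}

A neural network ends its computation by comparing inner products, whereas $k$-means assigns points by comparing distances. It is useful to know when these are the same rule, since a centroid gives us something that a weight vector does not: a location in feature space, from which we can measure how unusual a point is. If the weight vectors have equal norms, the two rules agree. The difficulty lies in making the norms equal without changing the predictions.

Hess, Duivesteijn, and Mocanu \cite[Theorem 1]{hess} state that this is always possible when the penultimate layer is wide enough. Their hypothesis on the width $d$ and the number of classes $c$ is $d\geq c$ in words and $d\geq c-1$ in symbols; we work with the weaker of the two. Their proof shifts all weight vectors by one vector, which has to satisfy $c-1$ linear equations in $d$ unknowns. These equations are inhomogeneous, so counting them does not show that they can be solved. They are solvable exactly when the weight vectors lie on a sphere.

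Weight vectors that lie in a hyperplane, however, are as close as we please to a very large sphere, and we can simply push them onto it. For $d\geq c$, they always lie in a hyperplane. This observation gives our main result.

\begin{maincontribution}
We give a short proof that, for $d\geq c-1$ and arbitrary weights, the softmax predictions on any finite dataset are $k$-means assignments to centroids of equal norm (cf.\ Theorem~\ref{thm:main} and Equation~\eqref{eq:kmeans}). For $d\geq c$, the single formula~\eqref{eq:lift} replaces the inhomogeneous system, and no rank condition is involved.
\end{maincontribution}

\subsection{Auxiliary Contributions}

The original theorem has two readings. Its setting, its proof, and the $k$-means objective derived from it are written for the data points $x_1,\ldots,x_m$. Its wording, and the ensuing discussion of Voronoi cells, concern every input. We prove the first reading without further assumptions on the weights. We do not prove the second reading for all weights, because it is false.

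\begin{auxcontribution}
For $c=4$ and every $d\geq3$, we give a ReLU network whose predictions are not reproduced by any four centroids, even if their norms may differ and all inputs with tied predictions are ignored (cf.\ Theorem~\ref{thm:counter}).
\end{auxcontribution}

The second reading does hold for affinely independent weight vectors, and Theorem~\ref{thm:main} includes this case. Here our centroids are those of \cite{hess}, and we claim no simplification beyond the presentation. The reason is that there is nothing else to construct.

\begin{auxcontribution}
For affinely independent weight vectors, all centroids that are valid on the whole feature space arise from the shift of \cite{hess} and a positive scaling (cf.\ Theorem~\ref{thm:unique}).
\end{auxcontribution}

\section{Related Work}

The closest work is \cite{hess}. We take from it the statement, the reduction to equal norms, and the freedom to shift all weight vectors together. We know of no other proof of that theorem, and of no earlier correction. Ma et al.\ \cite[Theorem 3.1]{ma} also turn a linear classifier into a Voronoi diagram, but do so by constraining its biases in terms of its weights.

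Closest to our construction is the reduction from maximum inner product search to nearest neighbor search of Bachrach et al.\ \cite{bachrach}, also studied by Neyshabur and Srebro \cite{neyshabur}. It appends the coordinate $\sqrt{R^2-\|w\|^2}$ to each stored vector $w$, and a zero to each query. The square root in Equation~\eqref{eq:lift} is theirs. Their reduction adds a dimension, which the theorem does not allow. We perform it inside the given feature space, along a direction in which the features need not vanish, and make the resulting error harmless by letting $R$ grow.

\subsection{Recognizing Voronoi Diagrams}

Which partitions are Voronoi diagrams is a classical question \cite{ash}. For partitions into cones, Manecke and Sanyal \cite{manecke} study it under the name of inscribable fans, and classify the planar ones. They use the fact that neighboring sites are mirror images in their common wall \cite[Corollary 2.3]{manecke}. Our Theorem~\ref{thm:wall} is a local form of this known fact, and our counterexample realizes a non-inscribable planar fan as a network. Only the application to the theorem of \cite{hess} is ours. None of the cited results is assumed in the proofs below.

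\section{Why Softmax Assigns Points to Centroids: Hyperplanes as Large Spheres}

This section contains the proof, in Section~\ref{sec:proof}, and its translation into the $k$-means objective, in Section~\ref{sec:kmeans}. Both are independent of Section~\ref{sec:limits}, which explains why the statement has to take this form.

We consider a network $F(x)=\sigma(f_p(x)^\top W)$ with $c\geq2$ classes. Here $\sigma$ is the softmax function, $f_p:\R^n\to\R^d$ is an arbitrary feature map, and $W\in\R^{d\times c}$ has the columns $W_1,\ldots,W_c$. As in \cite{hess}, a bias is treated as the weight of a constant feature. We call $h^\top W_k$ the \emph{logit} of class $k$ at the feature vector $h$. The network predicts the class with the largest logit at $h=f_p(x)$. To account for ties, we regard $\argmax$ and $\argmin$ as sets.

\subsection{Centroids of Equal Norm}\label{sec:proof}

\begin{theorem}\label{thm:main}
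Let $d\geq c-1$. For every $W\in\R^{d\times c}$ and all data points $x_1,\ldots,x_m$, there are centroids $Z_1,\ldots,Z_c\in\R^d$ of equal norm such that each data point $x$ satisfies
\begin{equation}\label{eq:claim}
\argmin_k\|f_p(x)-Z_k\|^2\ \subseteq\ \argmax_k f_p(x)^\top W_k .
\end{equation}
In particular, both sides agree whenever the prediction is unique. If the columns of $W$ are affinely independent, the centroids can be chosen such that both sides agree for all $x\in\R^n$.
\end{theorem}

\begin{proof}
Centroids of equal norm satisfy
\begin{equation}\label{eq:gap}
\|h-Z_l\|^2-\|h-Z_k\|^2=2h^\top(Z_k-Z_l).
\end{equation}

\emph{Hyperplane case.} Suppose that a unit vector $u$ is orthogonal to all $V_k=W_k-W_c$. For large $R$, let
\begin{equation}\label{eq:lift}
Z_k=V_k+\sqrt{R^2-\|V_k\|^2}\;u .
\end{equation}
By Pythagoras, $\|Z_k\|=R$. As $R\to\infty$ we have $Z_k-Ru\to V_k$, and hence $Z_k-Z_l\to W_k-W_l$. So for large $R$, each of the finitely many strict inequalities $f_p(x_j)^\top(W_k-W_l)>0$ remains true with $Z$ in place of $W$. By Equation~\eqref{eq:gap}, this gives~\eqref{eq:claim}.

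\emph{Simplex case.} Affinely dependent columns are covered by the first case, since the $V_k$ then span at most $c-2<d$ dimensions. At affinely independent columns, an affine function can take any prescribed values, so there are $a\in\R^d$ and $b\in\R$ with $2a^\top W_k+b=\|W_k\|^2$ for all $k$. The centroids $Z_k=W_k-a$ all have squared norm $b+\|a\|^2$, and $Z_k-Z_l=W_k-W_l$. By Equation~\eqref{eq:gap}, both sides of~\eqref{eq:claim} agree for every $x$.
\end{proof}

If $d\geq c$, the vector $u$ always exists, because $V_c=0$. The hyperplane case is then the entire proof of the statement about datasets. That statement needs the simplex case only when $d=c-1$.

For $d\geq c-1$, the columns of $W$ are affinely independent outside a set of measure zero, so the statement about all inputs covers almost every weight matrix. Moreover, the simplex case uses independence only to obtain $a$ and $b$, and these exist whenever the columns lie on a sphere. It therefore applies to every matrix for which the system of \cite{hess} has a solution.

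\subsection{The $k$-means Objective and Unseen Points}\label{sec:kmeans}

Let $f_p(X)$ and $Z$ be the matrices with columns $f_p(x_j)$ and $Z_k$, and let $\mathcal{Y}$ be the set of $m\times c$ matrices with one-hot rows. If row $j$ of $Y\in\mathcal{Y}$ selects class $k(j)$, then $\|f_p(X)^\top-YZ^\top\|_F^2=\sum_j\|f_p(x_j)-Z_{k(j)}\|^2$, which is minimized term by term. By Theorem~\ref{thm:main}, every minimizer selects a class with the largest logit for every data point. When the predictions are unique, their one-hot matrix is thus
\begin{equation}\label{eq:kmeans}
\hat Y=\argmin_{Y\in\mathcal{Y}}\|f_p(X)^\top-YZ^\top\|_F^2 .
\end{equation}
This is the $k$-means assignment formula of \cite[Equation (1)]{hess}, now established for all weights.

The centroids in Equation~\eqref{eq:lift} depend on the data only through the radius $R$, and they also serve for unseen points. Let $D=\max_k\|V_k\|$ and $R>D$. Since $1-t\leq\sqrt{1-t}\leq1$ for $t\in[0,1]$, all square roots in Equation~\eqref{eq:lift} lie between $R-D^2/R$ and $R$. Hence
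\[
\bigl|h^\top(Z_k-Z_l)-h^\top(W_k-W_l)\bigr|\leq\frac{D^2}{R}\,|u^\top h|\qquad\text{for all }h\in\R^d .
\]
The nearest centroid therefore gives the prediction for every input $x$ whose largest logit exceeds the others by more than $D^2|u^\top f_p(x)|/R$.

\section{Centroids for All Inputs}\label{sec:limits}

In the hyperplane case, errors are confined to wedges around the decision boundaries, which become arbitrarily thin as $R$ grows. One may hope that better centroids remove these wedges altogether. We show that they cannot always do so, even under a weak notion of agreement.

\begin{definition}
The \emph{nearest centroid rule} selects a class $k$ minimizing $\|h-Z_k\|$, and resolves ties by some fixed order of the classes. The centroids $Z$ \emph{reproduce} $W$ on a set $U\subseteq\R^d$ if, at each $h\in U$ where a single class has the largest logit, this rule selects that class. No condition is placed on the norms of the centroids.
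\end{definition}

\begin{theorem}\label{thm:wall}
Let $Z$ reproduce $W$ on an open set $U$. Suppose that at some $h_0\in U$ the largest logit is attained by exactly two classes $k$ and $l$, and that $W_k\neq W_l$. Then $\|Z_k\|=\|Z_l\|$ and $Z_k-Z_l=\alpha(W_k-W_l)$ for some $\alpha>0$.
\end{theorem}

\begin{proof}
Take a ball $B\subseteq U$ around $h_0$ on which the logits of $k$ and $l$ exceed all others. The hyperplane $H=\{h: h^\top(W_k-W_l)=0\}$ cuts $B$ into two open halves. The rule selects $k$ on the positive half and $l$ on the negative half. Hence the affine function
\[
g(h)=\|h-Z_l\|^2-\|h-Z_k\|^2=2h^\top(Z_k-Z_l)+\|Z_l\|^2-\|Z_k\|^2
\]
is nonnegative on the former and nonpositive on the latter. It vanishes on $B\cap H$ by continuity, and thus on $H$. It follows that $g(h)=2\alpha h^\top(W_k-W_l)$ with $\alpha\geq0$, and comparing coefficients gives both equations. If $\alpha=0$, then $Z_k=Z_l$, and the later of the two classes in the fixed order is never selected, a contradiction.
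\end{proof}

\subsection{A Network Without Centroids}

The four classes of the following network are the four possible answers to two questions: is the first feature larger than the second, and is the second larger than the third?

\begin{theorem}\label{thm:counter}
Let $n=d\geq3$, and let $f_p(x)=\max(x,0)$ coordinatewise. With the standard basis vectors $e_i$, put $r=e_1-e_2$, $s=e_2-e_3$, and
\[
W_1=0,\qquad W_2=r,\qquad W_3=s,\qquad W_4=r+s .
\]
Then no centroids $Z_1,\ldots,Z_4\in\R^d$ reproduce $W$ on $f_p(\R^n)$.
\end{theorem}

\begin{proof}
Suppose that $Z$ does. The set $f_p(\R^n)$ contains the open positive orthant. We apply Theorem~\ref{thm:wall} at the following four points of that orthant, setting any further coordinates to one.
\begin{center}
\begin{tabular}{ccc}\toprule
first three coordinates & logits & leading classes\\\midrule
$(2,2,3)$ & $(0,0,-1,-1)$ & $1,2$\\
$(1,2,2)$ & $(0,-1,0,-1)$ & $1,3$\\
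$(2,2,1)$ & $(0,0,1,1)$ & $3,4$\\
$(3,2,2)$ & $(0,1,0,1)$ & $2,4$\\\bottomrule
\end{tabular}
\end{center}
We find that the four centroids have equal norms, and that
\[
Z_2-Z_1=\alpha r,\qquad Z_3-Z_1=\beta s,\qquad Z_4-Z_3=\alpha' r,\qquad Z_4-Z_2=\beta' s
\]
with positive coefficients. Now $\alpha r+\beta's=Z_4-Z_1=\alpha'r+\beta s$, and $r,s$ are linearly independent, so $Z_4=Z_1+\alpha r+\beta s$. Expanding the squares gives the contradiction
\[
0=\|Z_1\|^2-\|Z_2\|^2-\|Z_3\|^2+\|Z_4\|^2=2\alpha\beta\,r^\top s=-2\alpha\beta .\qedhere
\]
\end{proof}

In geometric terms, the centroids would form a parallelogram inscribed in a circle. Such a parallelogram is a rectangle, but $r$ and $s$ are not orthogonal. Since $d$ is arbitrary, no lower bound on the width restores the statement for all weights and all inputs.

The robustness bound of \cite[Theorem 2]{hess} is not affected. It follows from the triangle inequality and Lipschitz continuity for any choice of centroids.

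\subsection{Uniqueness of the Centroids}

The same observation about decision boundaries determines the centroids in the simplex case.

\begin{theorem}\label{thm:unique}
Let the columns of $W$ be affinely independent. Then $Z$ reproduces $W$ on $\R^d$ if and only if $Z_k=\alpha(W_k-a)$ for all $k$, where $\alpha>0$ and $a$ is equidistant from $W_1,\ldots,W_c$.
\end{theorem}

\begin{proof}
Such centroids reproduce $W$ by Equation~\eqref{eq:gap}. Conversely, let $Z$ reproduce $W$. For $k\neq l$, some affine function $w\mapsto h_0^\top w+b$ equals one at $W_k$ and $W_l$, and zero at the other columns. Theorem~\ref{thm:wall}, applied at $h_0$, gives $\|Z_k\|=\|Z_l\|$ and $Z_k-Z_l=\alpha_{kl}(W_k-W_l)$ with $\alpha_{kl}=\alpha_{lk}>0$. For three distinct classes, writing $Z_k-Z_i$ in two ways yields
\[
\alpha_{kl}(W_k-W_l)+\alpha_{li}(W_l-W_i)=\alpha_{ki}(W_k-W_l)+\alpha_{ki}(W_l-W_i).
\]
The two differences are linearly independent, so $\alpha_{kl}=\alpha_{ki}=\alpha_{li}$. Hence all coefficients have a common value $\alpha$, and $a=W_k-Z_k/\alpha$ does not depend on $k$. The distances $\|W_k-a\|=\|Z_k\|/\alpha$ are equal.
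\end{proof}

Any proof of the statement for all inputs, applied to the identity feature map, thus produces a circumcenter of the simplex of weight vectors. The simplex case of Theorem~\ref{thm:main} consists of this step and Equation~\eqref{eq:gap} alone.

\section{Conclusions}

On a finite dataset, every softmax network with $d\geq c-1$ performs a $k$-means assignment to centroids of equal norm (cf.\ Theorem~\ref{thm:main} and Equation~\eqref{eq:kmeans}). For $d\geq c$ the reason fits in one sentence: the weight vectors lie in a hyperplane, and a hyperplane is a limit of spheres. This argument avoids the linear system on which the original proof depends, and it applies to the weights for which that system has no solution.

On the whole input space, the equivalence holds for affinely independent weight vectors. In that case we have no new construction, and if the features fill $\R^d$, none exists (cf.\ Theorem~\ref{thm:unique}). For arbitrary weights and all inputs together, the equivalence fails however wide the penultimate layer is (cf.\ Theorem~\ref{thm:counter}).

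\begin{thebibliography}{9}

\bibitem{ash}
P.~F. Ash and E.~D. Bolker.
Recognizing Dirichlet tessellations.
\emph{Geometriae Dedicata} 19(2):175--206, 1985.

\bibitem{bachrach}
Y.~Bachrach, Y.~Finkelstein, R.~Gilad-Bachrach, L.~Katzir, N.~Koenigstein, N.~Nice, and U.~Paquet.
Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces.
In \emph{Proc.\ RecSys}, 2014.

\bibitem{hess}
S.~Hess, W.~Duivesteijn, and D.~Mocanu.
Softmax-based classification is k-means clustering: Formal proof, consequences for adversarial attacks, and improvement through centroid based tailoring.
arXiv:2001.01987, 2020.

\bibitem{ma}
C.~Ma, Z.~Huang, M.~Gao, and J.~Xu.
Few-shot learning as cluster-induced Voronoi diagrams: A geometric approach.
arXiv:2202.02471, 2022.

\bibitem{manecke}
S.~Manecke and R.~Sanyal.
Inscribable fans I: Inscribed cones and virtual polytopes.
arXiv:2012.07724, 2020.

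\bibitem{neyshabur}
B.~Neyshabur and N.~Srebro.
On symmetric and asymmetric LSHs for inner product search.
In \emph{Proc.\ ICML}, 2015. arXiv:1410.5518.

\end{thebibliography}

\end{document}
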